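# The concave first-derivative spline in monotone response models has no centered normal limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pal & Banerjee (2008) estimate a monotone regression function in an exponential family by least squares on the quantile scale, with penalty $\lambda\int\phi'^2$. They obtain a centered normal limit and propose adding a concavity constraint. We show that their limit theorem cannot be extended in this way. Suppose that, on the quantile scale, the regression function is increasing and has a continuous negative second derivative. Then there is no deterministic sequence $\lambda\to0$ for which the error at an interior point is asymptotically centered normal, under any scaling. If $\lambda n^{2/5}\to\infty$, the bias dominates. If $\lambda n^{2/5}$ has a finite limit, the error has order $n^{-2/5}$, and its limit belongs to a one-parameter family of non-normal laws. Small positive values of the parameter give a smaller second moment than unpenalized least squares. For every positive value, the local limit of the estimator is continuously differentiable, but its derivative changes only on a Cantor set of Hausdorff dimension $1/2$. For $\lambda$ of order $n^{-2/5}$, the estimator itself has $n^{3/5+o(1)}$ kinks in each fixed interior interval.

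*Key words:* monotone response models, concave regression, smoothing spline, Hausdorff dimension

## 1 Introduction

Increasing regression functions are often known to increase at a diminishing rate. Production functions and saturating dose-response curves are standard examples.

Least squares under concavity goes back to Hildreth (1954). Mammen (1991) found its pointwise rate $n^{-2/5}$, and Groeneboom et al. (2001a,b) described the limit through the "invelope" of integrated Brownian motion. Ghosal & Sen (2017) extended that theory, and Deng et al. (2023) based confidence intervals on it. The estimator is a broken line with a non-standard limit, and one may ask whether a roughness penalty removes these two features.

We study this question in *monotone response models*. The observations are $n$ independent copies of $(Z,X)$, where $Z$ has distribution function $F$. Given $Z=z$, the density of $X$ with respect to a fixed measure is
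$$\exp\{\psi(z)T(x)-B(\psi(z))\}.$$
The natural parameter ranges over an open interval $\Theta$, on which $B''>0$. The regression function is $m=B'\circ\psi$. The framework covers regression with normal errors, binary choice and current status models, and Poisson regression.

For monotonicity alone, the penalty is effective. Building on Tantiyaswasdikul & Woodroofe (1994) and Pal & Woodroofe (2007), Pal & Banerjee (2008) (PB08 below) replace the covariates by their ranks and penalize the squared first derivative. For $n^{-2/3}\ll\lambda\ll n^{-2/5}$, their main result is
$$(n\sqrt\lambda)^{1/2}\{\hat m(z_0)-m(z_0)\}\Rightarrow N\big(0,B''(\psi(z_0))/4\big).\tag{1}$$
This limit involves neither the design density nor the derivatives of $m$, so confidence intervals follow at once. The first extension that they propose is to add a constraint on the second derivative to the same criterion.

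Related estimators have been studied. Mammen & Thomas-Agnan (1999) give rates and a projection formula for shape-restricted splines. Chen et al. (2020) compute degrees of freedom for convex regression with a quadratic penalty on the slopes. We know of no limit distribution for a concave fit under a first-derivative penalty.

We determine that distribution and find that the range of $\lambda$ in (1) disappears. The constraint is negligible only when $\lambda\gg n^{-2/5}$, and the bias is negligible only when $\lambda\ll n^{-2/5}$. At the boundary there is a new family of limits. Its members with positive penalty have the fractal structure that Sinai (1992) found in the Burgers equation with Brownian initial velocity.

Section 2 characterizes the estimator. Section 3 gives its limit theory and the resulting lower bound. Section 4 treats its roughness. The technical estimates are collected in an appendix.

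## 2 The Concave Estimator

### 2.1 Characterization and properties

Let $T_i$ be the value of $T(X)$ attached to the $i$-th smallest covariate $Z_{(i)}$. Let $\hat\phi$ minimize
$$\frac1n\sum_{i=1}^n\{T_i-f(i/n)\}^2+\lambda\int_{1/n}^1f'(t)^2\,dt\tag{2}$$
over nondecreasing concave functions $f$ on $[1/n,1]$. Linear interpolation preserves the constraints and does not increase the penalty, so we take $\hat\phi$ piecewise linear. As in PB08, $\hat m=\hat\phi\circ\bar F_n$, where $\bar F_n$ interpolates the points $(Z_{(i)},i/n)$ linearly.

Put $x_i=\hat\phi(i/n)$ and $b=n\sqrt\lambda$. Then $x$ minimizes $\sum(T_i-x_i)^2+b^2\sum(x_{i+1}-x_i)^2$. We extend vectors $y\in\mathbb R^n$ to $\mathbb Z$ by setting $y_{1-i}=y_i=y_{i+2n}$, and write $\Delta y_i=y_{i+1}-2y_i+y_{i-1}$. The constraints become
$$\nu_i:=-\Delta x_i\ge0,\qquad 2\le i\le n.$$
A *kink* is an index $2\le i\le n-1$ with $\nu_i>0$.

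Let $K$ denote convolution with the probability weights $K_j=\frac{1-q}{1+q}q^{|j|}$, where $q\in[0,1)$ solves $b^2(1-q)^2=q$. Direct calculation gives $K(1-b^2\Delta)=1$ and
$$\sum_j j^2K_j=2b^2,\qquad \sum_{|j|\ge d}K_j\le2e^{-d/(1+b)},\qquad b\sum_jK_j^2\to\tfrac14\quad(b\to\infty).\tag{3}$$

**Proposition 1.** *There is a vector $H\ge0$ with $H_1=0$ and $H_i\nu_i=0$ for all $i$, such that*
$$\Delta(H-b^2x)=T-x.\tag{4}$$
*Consequently $x=KT-K\Delta H$. For $b>0$ this equals $KT+(H-KH)/b^2$.*

*Proof.* These are the Kuhn–Tucker conditions, with $H_i$ the multiplier of $\nu_i\ge0$, since $\Delta$ is a symmetric operator on $\mathbb R^n$. Applying $K$ to (4) gives the last assertions. $\square$

### 2.2 Discussion of the procedure

Concavity is not preserved by monotone transformations of the covariate, so (2) is appropriate only when $m\circ F^{-1}$ is concave. We assume that it is. Our negative results therefore do not come from misspecification. Increasing convex functions are covered by reversing the order and the sign of the data.

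The unconstrained spline $KT$ satisfies $b^2\Delta KT=KT-T$. Its second differences are rescaled residuals, and their signs change constantly. Unlike monotonicity, therefore, concavity cannot be handled by showing that the unconstrained fit already satisfies it.

## 3 Large Sample Properties

We make the following assumptions throughout.

(a) $F$ is continuous and strictly increasing on the support of $Z$, which is a compact interval. The values of $\psi$ lie in a compact subset of $\Theta$.

(b) The function $\phi=m\circ F^{-1}$ is twice continuously differentiable on $[0,1]$, with $\phi'\ge0$ and $\phi''<0$.

(c) The sequence $\lambda=\lambda_n\ge0$ is deterministic and tends to zero.

Fix $z_0$ with $t_0=F(z_0)\in(0,1)$. Put $\sigma^2=B''(\psi(z_0))$, $\gamma=-\phi''(t_0)$ and
$$\ell=\Big(\frac{\sigma n^2}{\gamma}\Big)^{2/5},\qquad s_n=\frac{\sigma}{\sqrt\ell}=\Big(\frac{\gamma\sigma^4}{n^2}\Big)^{1/5},\qquad \mu_n=\frac{b^2}{\ell^2}=\lambda\Big(\frac{n\gamma^2}{\sigma^2}\Big)^{2/5}.$$

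Let $\delta_n=n^{-1/2}\log\log n$. With probability tending to one, $\max_i|F(Z_{(i)})-i/n|\le\delta_n$. We condition throughout on an arbitrary sequence of designs with this property. The conclusions do not depend on that sequence, so they also hold unconditionally.

Write $T_i=\phi_i+\epsilon_i$, where $\phi_i=\phi(i/n)$. The $\epsilon_i$ are independent, and for some $u_0>0$,
$$|E\epsilon_i|\le C\delta_n,\qquad \log Ee^{u(\epsilon_i-E\epsilon_i)}\le Cu^2\quad(|u|\le u_0).$$
Here and below, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

The next two propositions are proved in the appendix. The first bounds the multiplier, uniformly in the penalty.

**Proposition 2.** *Let $I\subset(0,1)$ be a compact interval. There are a constant $C$ and events $\Omega_n$, with $P(\Omega_n)\to1$, on which $\max_iH_i\le Cn^2$. For each $p\ge2$, all sufficiently large $n$ and all $i\in nI$,*
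$$\|H_i1_{\Omega_n}\|_p\le Cp^{4/5}\ell^{3/2}.\tag{5}$$
*If $\lambda\le(\log n)^{-3}$, then also*
$$\|(x_i-\phi_i)1_{\Omega_n}\|_p\le C(\lambda+p^{2/5}n^{-2/5}).\tag{6}$$

The second concerns the limiting form of (4). Let $W$ be a two-sided standard Brownian motion and let $\mu\ge0$. A *solution* is a pair $(e,h)$ of continuous processes on $\mathbb R$, defined together with $W$, that satisfies three conditions.

(L1) $g(t)=e(t)-t^2/2$ is concave, $h\ge0$, and $h$ vanishes on the support of the measure $-g''$.

(L2) $(h-\mu g)''=W'-e$ in the sense of distributions.

(L3) $\sup_tE\{e(t)^2+h(t)^2\}<\infty$.

**Proposition 3.** *A solution is unique in law and is a measurable function of $W$. It is stationary jointly with the increments of $W$, and $Ee(0)=-\mu$. Almost surely, $e$ is not constant and $g$ is not affine.*

We write $e_\mu$ and $g_\mu$ for the processes that belong to $\mu$. The main result follows.

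**Theorem 1.** *Assume (a)–(c).*

*(i) If $\mu_n\to\mu\in[0,\infty)$, then a solution exists, and*
$$s_n^{-1}\{\hat m(z_0)-m(z_0)\}\Rightarrow e_\mu(0).$$
*Moreover, $t\mapsto s_n^{-1}(\hat\phi-\phi)(t_0+t\ell/n)$ converges in law to $e_\mu$ in $C(\mathbb R)$. The law of $e_\mu(0)$ is nondegenerate, and $\|e_\mu(0)\|_p\le C(\mu+p^{2/5})$ for $p\ge2$. In particular, this law is not normal.*

*(ii) If $\mu_n\to\infty$, then $\{\hat m(z_0)-m(z_0)\}/\lambda\to-\gamma$ in probability. If also $\lambda\le(\log n)^{-3}$, there are constants $c_n$ such that*
$$(n\sqrt\lambda)^{1/2}\{\hat m(z_0)-c_n\}\Rightarrow N(0,\sigma^2/4).$$

This gives a lower bound that is uniform over the penalty and the scaling.

**Corollary 1.** *Assume (a) and (b), and let $\Phi$ be the standard normal distribution function. For every positive sequence $\bar\lambda_n\to0$,*
$$\liminf_{n\to\infty}\ \inf_{0\le\lambda\le\bar\lambda_n}\ \inf_{a>0}\ \sup_y\big|P\big(a\{\hat m(z_0)-m(z_0)\}\le y\big)-\Phi(y)\big|>0.$$

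*Proof.* Otherwise, along a subsequence, suitable $\lambda_n$ and $a_n$ give a standard normal limit. We may assume that $\mu_n\to\mu\in[0,\infty]$. For finite $\mu$, part (i) contradicts the convergence of types theorem. For infinite $\mu$, the error is negative with probability tending to one. $\square$

**Proof of Theorem 1:** Put $k=\lfloor nt_0\rfloor$. By Lemma 2 in the appendix, the slope of $\hat\phi$ near $t_0$ is $O_P(1)$. Since $\bar F_n(z_0)=t_0+O(\delta_n)$,
$$\hat m(z_0)-m(z_0)=x_k-\phi_k+O_P(\delta_n).\tag{7}$$

(i) At the points $t=j/\ell$, define
$$e_n(t)=\frac{x_{k+j}-\phi_{k+j}}{s_n},\qquad g_n(t)=\frac{x_{k+j}-\phi_k-\phi'(k/n)j/n}{s_n},\qquad h_n(t)=\frac{H_{k+j}}{\sigma\ell^{3/2}}.$$
Let $W_n(0)=0$, and let $W_n$ have increments $\epsilon_{k+j}/(\sigma\sqrt\ell)$. Interpolate all four processes linearly.

Then $g_n$ is concave, and $e_n(t)-g_n(t)\to t^2/2$ locally uniformly. Since $\sqrt\ell\,\delta_n\to0$, the invariance principle gives $W_n\Rightarrow W$. By (6), $g_n(t)$ is tight for each $t$. Concavity then makes $g_n$ and $e_n$ tight in $C(\mathbb R)$.

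Summing (4) twice shows that
$$h_n(t)-\mu_ng_n(t)-\int_0^tW_n(u)\,du+\int_0^t(t-u)e_n(u)\,du$$
is an affine function of $t$, up to a term that is $o_P(1)$ locally uniformly. By (5), $h_n(0)$ and $h_n(1)$ are tight. Hence the affine function is tight, and so is $h_n$.

Consider any subsequential limit of $(W_n,e_n,h_n)$. It satisfies (L2). Locally uniform convergence of concave functions implies vague convergence of their second derivatives, so $h_ng_n''=0$ passes to the limit and gives (L1). Fatou's lemma, with (5) and (6), gives (L3) and the stated moment bound.

By Proposition 3, all subsequential limits have the same law. This proves convergence of the process, and (7) gives convergence at $z_0$. If $e_\mu(0)$ were degenerate, stationarity would make $e_\mu$ constant, which Proposition 3 excludes. Finally, the $L^p$ norm of a nondegenerate normal variable grows like $p^{1/2}$.

(ii) Now $b/\ell\to\infty$. By Proposition 1, (3) and (5),
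$$x_k=(K\phi)_k+(K\epsilon)_k+O_P(\ell^{3/2}b^{-2})+O_P(\lambda^{-1}e^{-c/\sqrt\lambda}).$$
The first remainder is $o_P(b^{-1/2})$. Taylor's formula and (3) give $(K\phi)_k-\phi_k=-\gamma\lambda(1+o(1))$. The variable $(K\epsilon)_k$ has mean $O(\delta_n)$, and Lyapunov's theorem gives
$$\sqrt b\,\{(K\epsilon)_k-E(K\epsilon)_k\}\Rightarrow N(0,\sigma^2/4).$$
The quantities $b^{-1/2}$, $\delta_n$ and $\lambda^{-1}e^{-c/\sqrt\lambda}$ are all $o(\lambda)$, which proves the first claim. When $\lambda\le(\log n)^{-3}$, the last two are also $o(b^{-1/2})$. The second claim follows with $c_n=(K\phi)_k$. $\square$

**Remark 1:** For $\mu=0$, conditions (L1) and (L2) are those of the invelope of Groeneboom et al. (2001a), up to sign and scale. Thus, over the entire range of $\lambda$ in (1), the penalty has no effect on the limit law of the concave estimator.

**Remark 2:** A normal limit, whatever the centering, requires $\lambda n^{2/5}\to\infty$. The error then has exact order $\lambda$, so normality is incompatible with the rate $n^{-2/5}$. No choice of $\lambda\to0$ gives an error that is $o_P(n^{-2/5})$, even if $\phi$ is analytic.

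### 3.1 Confidence intervals

For $\lambda>0$, the two-sided interval of PB08 has half-width
$$\tfrac12z_{\alpha/2}\,s_n\,\mu_n^{-1/4}\,(1+o_P(1)).$$
If it is centered at the concave estimator, Theorem 1 shows that its coverage tends to $1$ when $\mu_n\to0$, and to $0$ when $\mu_n\to\infty$. In between, the studentized error converges to $2\mu^{1/4}e_\mu(0)$. This variable has mean $-2\mu^{5/4}$, which depends on the unknown curvature, so it is not a pivot.

### 3.2 Choice of the smoothing parameter

The penalty does help with estimation. Since $Ee_\mu(0)^2\ge\mu^2$, large values of $\mu$ are poor, but small positive values improve on $\mu=0$.

**Theorem 2.** *There is a constant $c>0$ such that, for $0\le\mu\le1$,*
$$Ee_\mu(0)^2\le Ee_0(0)^2-c\mu+\mu^2.$$

*Proof.* Let $\mathcal S$ be the class of processes $\eta$ that are measurable functions of $W$, are jointly stationary with its increments, and have $E\eta(0)^2<\infty$ and $\eta(t)-t^2/2$ concave. By concavity, the right derivative $\eta'(0)$ is square integrable. Fix a smooth, compactly supported $\chi\ge0$ with $\int\chi=1$, and put
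$$A(\eta)=E\eta(0)^2,\qquad D(\eta)=E\eta'(0)^2,\qquad M(\eta)=-E\int(\chi\eta)'W\,dt.$$
By stationarity, $M$ does not depend on $\chi$. Define $J_\mu=M-A/2-\mu D/2$.

Let $\bar e_\mu=e_\mu+\mu$. Then (L2) reads $W'=h''-\mu\bar e_\mu''+\bar e_\mu$. Integrate this against $\chi\eta$, integrate by parts, and take expectations. The terms containing $\chi'$ or $\chi''$ vanish by stationarity, leaving
$$M(\eta)=E\eta(0)\bar e_\mu(0)+\mu E\eta'(0)\bar e_\mu'(0)+E\int\chi h\,d\eta'.$$
Since $\eta''\le1$, the last term is at most $Eh(0)$. By (L1), equality holds for $\eta=\bar e_\mu$. Completing the squares shows that $\bar e_\mu$ maximizes $J_\mu$ over $\mathcal S$.

Write $A_\mu,D_\mu,M_\mu$ for the values at $\bar e_\mu$. For $r>0$, let $\tilde e$ be the version of $\bar e_\mu$ driven by $r^{-1/2}W(r\,\cdot)$. The process $r^2\tilde e(\cdot/r)$ belongs to $\mathcal S$, and its three values are $r^4A_\mu$, $r^2D_\mu$ and $r^{3/2}M_\mu$. Optimality at $r=1$ gives $\frac32M_\mu=2A_\mu+\mu D_\mu$. Hence
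$$\tfrac56A_\mu+\tfrac23\mu D_\mu=J_0(\bar e_\mu)\le J_0(\bar e_0)=\tfrac56A_0.$$

Adding the inequalities $J_\mu(\bar e_\mu)\ge J_\mu(\bar e_1)$ and $J_1(\bar e_1)\ge J_1(\bar e_\mu)$ gives $D_\mu\ge D_1$ for $\mu<1$. Also $D_1>0$, because $e_1$ is not constant. Since $Ee_\mu(0)^2=A_\mu+\mu^2$, the theorem holds with $c=4D_1/5$. $\square$

## 4 Roughness of the Estimator

Theorem 2 points to penalties of exact order $n^{-2/5}$. We now describe the fitted curve, first in the limit and then for finite $n$.

**Theorem 3.** *Let $\mu>0$. Almost surely, $g_\mu'$ exists everywhere and is locally Hölder continuous of every order below $1/2$. The support $\mathcal C$ of $-g_\mu''$ is nonempty, and its intersection with any open set that meets it has Hausdorff dimension $1/2$.*

Thus $\mathcal C$ is a perfect set of measure zero, and $g_\mu'$ is a continuous function that is locally constant off $\mathcal C$.

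**Theorem 4.** *Assume (a)–(c). Let $I\subset(0,1)$ be a nondegenerate compact interval, and let $N_n$ be the number of kinks in $nI$.*

*(i) There is $c>0$ such that $P(N_n\ge cn\lambda/\log n)\to1$.*

*(ii) If $\liminf\lambda n^{2/5}>0$ and $\lambda\le(\log n)^{-3}$, then $P(N_n\le n^{1+\varepsilon}\lambda)\to1$ for every $\varepsilon>0$.*

Both results rest on reading (4) as saying that $-b^2x$ is a convex minorant of the twice-summed residuals, with contact at the kinks. For integrated Brownian motion plus a parabola, the dimension $1/2$ of the contact set is due to Sinai (1992); see also Bertoin (1998). Here the drift depends on the solution, and the walk need not be Gaussian, so we give direct proofs. The use of Hölder continuity for the lower bound follows Handa (1993). The idea of bounding contacts by the total increase in slope appears in Molchan (2017). For deterministic data, Carlier & Lachand-Robert (2001) prove differentiability of convex minimizers of related criteria.

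For a Lipschitz function $\Gamma$ on a compact interval, let $\Gamma^\flat$ be its greatest convex minorant. Call $t$ a *contact point* if $\Gamma^\flat(t)=\Gamma(t)$, and let $V(\Gamma,J)$ be the mass that $(\Gamma^\flat)''$ gives to $J$. We use two elementary facts.

**A:** If a convex minorant of $\Gamma$ touches it at $t$, then $t$ is a contact point of $\Gamma+Q$ for every convex $Q$.

**B:** The total mass of $(\Gamma^\flat)''$ is at most the oscillation of $\Gamma'$.

**Lemma 1.** *Let $J$ be an interval of length $d$. Suppose that the concentric interval $J^+$ of length $5d$ lies in the interior of the domain. If $J$ contains a contact point of $\Gamma$, and $Q$ is convex, then $V(\Gamma+Q,J^+)\ge Q''(J)/2$.*

*Proof.* Let $t$ be that point and put $G=(\Gamma+Q)^\flat$. Then $G\ge\Gamma^\flat+Q$, with equality at $t$. Therefore
$$2d\,G''(J^+)\ge G(t+2d)+G(t-2d)-2G(t)\ge Q(t+2d)+Q(t-2d)-2Q(t)\ge d\,Q''(J).\qquad\square$$

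**Proof of Theorem 3:** Put $G=-\mu g_\mu$ and $\Gamma=h+G$. The convex function $G$ lies below $\Gamma$ and touches it on $\mathcal C$. This set is nonempty by Proposition 3. By (L2), $\Gamma'-W$ is continuously differentiable, so $\Gamma'$ is locally Hölder of every order $\alpha<1/2$.

At a point of $\mathcal C$, touching gives $G'_+\le\Gamma'\le G'_-$. By convexity, $G'$ exists there and equals $\Gamma'$. Off $\mathcal C$, $G$ is locally affine. Thus the increment of $G'$ over a closed interval is either zero or the increment of $\Gamma'$ between the first and last points of $\mathcal C$ in that interval. Hence $G'$ is locally $\alpha$-Hölder. The mass distribution principle, applied to $G''$, gives the lower bound on the dimension.

For the upper bound, fix integers $N$ and $L$, and define
$$\Gamma^*(t)=\int_0^tW(u)\,du+Lt^2/2,\qquad |t|\le N.$$
On the event that $e_\mu\ge-L$ on $[-N,N]$, the function $\Gamma^*-\Gamma$ is convex. By Fact A, every point of $\mathcal C\cap[-N,N]$ is then a contact point of $\Gamma^*$. It suffices to bound the dimension of this contact set.

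Partition $[-N,N]$ into intervals $J$ of length $d$, and set aside three at each end. For any other $J$, take $Q''=d^{-1/2}1_J$. Adding $Q$ amounts to a Cameron–Martin shift of norm one. Lemma 1 and Hölder's inequality give, for each $r\in(0,1)$,
$$P(J\text{ contains a contact point})\le C_r\,P\big(V(\Gamma^*,J^+)\ge\sqrt d/2\big)^r.$$
The intervals $J^+$ have bounded overlap. By Fact B and Markov's inequality,
$$\sum_JP\big(V(\Gamma^*,J^+)\ge\sqrt d/2\big)\le Cd^{-1/2}.$$
By Jensen's inequality, the expected number of intervals containing a contact point is therefore $O(d^{-1+r/2})$. Fatou's lemma bounds the dimension by $1-r/2$ almost surely. Let $r\uparrow1$, and take the union over $N$ and $L$. $\square$

**Proof of Theorem 4:** (i) At a kink, $H_i=0$, so $\Delta H_i\ge0$. Then (4) gives $b^2\nu_i\le T_i-x_i$. With probability tending to one, the right side is at most $C\log n$ throughout $nI$, while $\sum_{i\in nI}\nu_i\ge c/n$ by Lemma 2. Hence $N_n\ge cb^2/(n\log n)=cn\lambda/\log n$.

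(ii) Let $I'\subset(0,1)$ be a compact interval whose interior contains $I$, and put $\tau=n^{\varepsilon/2}\lambda$. By (6) with $p$ large and a union bound, $|x_i-\phi_i|\le\tau$ throughout $nI'$ with probability tending to one.

Let $\Gamma=H-b^2x$, and let $\Gamma^*$ satisfy $\Delta\Gamma^*_i=\epsilon_i+\tau$ on $nI'$. Interpolate both linearly. On the above event, $\Gamma^*-\Gamma$ is convex, so by Fact A every kink in $nI$ is a contact point of $\Gamma^*$.

Cover $nI$ by disjoint cells $J$, each containing $d=\lceil\log^4n\rceil$ consecutive integers. Fix one cell, and raise the natural parameter of each of its observations by $d^{-1/2}$. The family is stochastically increasing, so the new observations can be coupled with the old, independently over $i$, in such a way that $T_i^*\ge T_i$.

Let $f=\frac12\tanh$. The derivative $\frac{d}{d\theta}E_\theta f(T)=\operatorname{Cov}_\theta(f(T),T)$ is positive and continuous. Therefore
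$$E\min(T_i^*-T_i,1)\ge Ef(T_i^*)-Ef(T_i)\ge cd^{-1/2}.$$
Chernoff's bound gives $P\big(\sum_{i\in J}(T_i^*-T_i)<1\big)\le e^{1-c\sqrt d}$.

Each moment of the likelihood ratio of the new law to the old is bounded as $n\to\infty$. Apply Lemma 1 with $\Delta Q=T^*-T$, followed by Hölder's inequality. For $r\in(0,1)$,
$$P(J\text{ contains a contact point})\le e^{1-c\sqrt d}+C_r\,P\big(V(\Gamma^*,J^+)\ge1/2\big)^r.$$
By Fact B and Doob's inequality,
$$\sum_JP\big(V(\Gamma^*,J^+)\ge1/2\big)\le C(n\tau+n\delta_n+\sqrt n)\le Cn\tau.$$
By Jensen's inequality, the expected number of integer contact points in $nI$ is $O(dn\tau^r)$. Since $\tau\ge1/n$ for large $n$, this is $O(dn^{2-r}\tau)$. Choose $r$ with $1-r<\varepsilon/2$ and apply Markov's inequality. $\square$

## Conclusion

The centered normal limit of PB08 does not survive the addition of a concavity constraint, even when that constraint holds strictly. For deterministic $\lambda\to0$, either the bias dominates or the subsequential limits are non-normal. A small multiple of $n^{-2/5}$ does reduce the second moment of the limit. The resulting curve is only just smooth, since its limiting derivative is a singular function.

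Two questions remain open. We have not treated data-dependent penalties. For $\lambda\ll n^{-2/5}$, we have only a lower bound on the number of kinks.

## A. Appendix

### A.1. Preliminaries

In this subsection, $|\cdot|$ applied to a vector denotes its Euclidean norm.

**Lemma 2.** *With probability tending to one, $|T-x|\le C\sqrt n$ and $\max_iH_i\le Cn^2$. For each $t\in(0,1)$, $\hat\phi(t)\to\phi(t)$ in probability, and both one-sided derivatives of $\hat\phi$ at $t$ converge in probability to $\phi'(t)$.*

*Proof.* Comparison with the zero vector gives
$$|T-x|^2+b^2\sum(x_{i+1}-x_i)^2\le|T|^2,$$
and $|T|^2\le Cn$ with probability tending to one. Summing (4) twice gives
$$H_j=\sum_{i=1}^{j-1}(j-i)(T_i-x_i)+b^2(x_j-x_1).$$
The bound on $H$ follows from the Cauchy–Schwarz inequality.

Comparison with the feasible vector $(\phi_i)$ gives
$$|x-\phi|^2\le2\sum\epsilon_i(x_i-\phi_i)+Cn\lambda.$$
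The first and last $\lceil\sqrt n\rceil$ terms of the sum contribute $O_P(n^{3/4})$, by Cauchy–Schwarz. On the remaining indices, monotonicity and $|x|=O_P(\sqrt n)$ give $\max|x_i|=O_P(n^{1/4})$. Summation by parts bounds their contribution by $O_P(n^{5/4}\delta_n)$.

Thus $|x-\phi|^2=o_P(n)$. Monotonicity gives pointwise convergence on $(0,1)$, and concavity gives convergence of the derivatives. $\square$

Since $\phi''<0$, the set $nI$ contains a kink with probability tending to one, for every fixed nondegenerate interval $I\subset(0,1)$.

### A.2. Proof of Proposition 2

Choose a compact interval $I'\subset(0,1)$ whose interior contains $I$. Let $\Omega_n$ be the event that the two bounds of Lemma 2 hold and that there are kinks on both sides of $nI'$. We prove (5) on $nI'$. The argument adapts the bound on gaps between kinks in Mammen (1991) and Groeneboom et al. (2001b).

*Step 1: an identity on a gap.* Work on $\Omega_n$. Take $i\in nI'$ with $H_i>0$, and let $u<i<v$ be the nearest zeros of $H$. Then $2\le u<v\le n-1$, and $x$ is affine on $[u,v]$. Put $\rho=T-x$ and $L=v-u$.

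By (4), $\Delta H_j=\rho_j$ for $u<j<v$. At the left endpoint,
$$0\le H_{u+1}\le\Delta H_u=\rho_u-b^2\nu_u\le\rho_u,$$
and likewise $0\le H_{v-1}\le\rho_v$. Hence $\Delta(H1_{[u,v]})=w\rho$, where $w_j=1$ for $u<j<v$, the weights $w_u,w_v$ lie in $[0,1]$, and $w=0$ elsewhere. For every sequence $y$, it follows that
$$\sum_{j=u}^vw_j\rho_jy_j=\sum_{u<j<v}H_j\,\Delta y_j.\tag{8}$$
The penalty does not appear in this identity.

If $L<10$, taking $y_j=(j-i)_+$ gives $H_i\le C\sqrt n\le C\ell^{3/2}$. Assume from now on that $L\ge10$.

*Step 2: two test sequences.* Given a convex sequence $y^0$ on $[u,v]$, let $y$ be its residual from the $w$-weighted least squares line. Then $y$ is convex, it is $w$-orthogonal to affine sequences, and $\max|y|\le C\max|y^0|$.

For every concave $f$ we have $\sum w_jy_jf_j\le0$. To see this, interpolate linearly, and subtract from $f$ the line that agrees with it at the two ends of the interval $\{y<0\}$. The difference has sign opposite to that of $y$.

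Write $\epsilon(J)=\sum_{j\in J}\epsilon_j$, and let $S$ be the maximum of $|\epsilon(J)|$ over subintervals $J$ of $[u,v]$. Summation by parts gives $|\sum w_jy_j\epsilon_j|\le CS\max|y^0|$. Since $x$ is affine, (8) becomes
$$\sum_{u<j<v}H_j\,\Delta y^0_j=\sum w_jy_j\phi_j+\sum w_jy_j\epsilon_j.$$

First take $y^0_j=(j-i)_+$. This gives $H_i\le CLS$.

Next take $y^0_j=(j-u)^2$. By (b), $\phi_j+cy_j^0/n^2$ is concave for some $c>0$. Also $\sum w_jy_jy_j^0=\sum w_jy_j^2\ge cL^5$. Thus $0\le-cL^5/n^2+CL^2S$. Because $\ell^{5/2}\asymp n^2$, we obtain
$$H_i\le CLS,\qquad (L/\ell)^3\le CS/\sqrt\ell.\tag{9}$$

*Step 3: proof of (5).* For a small constant $c_1>0$, define
$$R=\max\Big\{1,\ \max_{J\ni i}\big(|\epsilon(J)|/\sqrt\ell-c_1(|J|/\ell)^3\big)\Big\},$$
where $J$ runs over subintervals of $\{1,\dots,n\}$. Any subinterval of $[u,v]$ either contains $i$ or is the difference of two that do. Hence
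$$S/\sqrt\ell\le2R+4c_1(L/\ell)^3.$$
For $c_1$ small enough, (9) gives $(L/\ell)^3\le CR$, and therefore $H_i\le C\ell^{3/2}R^{4/3}$.

For $t\ge1$ and $z\ge0$, we have $t+c_1z^3\ge t/2+ct^{2/3}z$. So $R>t$ requires one of the two walks formed by summing the $\epsilon_j$ outward from $i$, or its negative, to cross the line
$$j\mapsto t\sqrt\ell/4+ct^{2/3}j/\sqrt\ell.$$
The drift $O(\delta_n)$ is negligible compared with the slope of this line. The exponential maximal inequality, with exponent $\min(u_0,c't^{2/3}/\sqrt\ell)$ for a small $c'>0$, gives
$$P(R>t)\le4\exp\{-c\min(t^{5/3},t\sqrt\ell)\}.$$
Thus $\|R\|_p\le C(p^{3/5}+p/\sqrt\ell)$, and (5) follows.

*Step 4: proof of (6).* Put $d=\lceil p^{1/5}\ell\rceil$ and $a_j=(d-|j|)_+/d^2$. These weights sum to one, and $\sum|\Delta a_j|=4/d^2$. By Proposition 1, the local average $\bar x=a*x$ satisfies
$$\bar x=K(a*\phi)+K(a*\epsilon)-K((\Delta a)*H).$$
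Evaluate this at an index $i$ within distance $2d$ of $nI$. Since $\lambda\le(\log n)^{-3}$, (3) shows that the weight outside $nI'$ is smaller than every power of $n$.

By symmetry and Taylor's formula, the first term is $\phi_i+O(\lambda+d^2/n^2)$. By Bernstein's inequality, the second has $L^p$ norm at most $C(\sqrt{p/d}+p/d+\delta_n)$. By (5), the third has $L^p$ norm on $\Omega_n$ at most $Cp^{4/5}\ell^{3/2}/d^2$. With our choice of $d$, these bounds give
$$\|(\bar x_i-\phi_i)1_{\Omega_n}\|_p\le C(\lambda+p^{2/5}n^{-2/5}).$$

Concavity gives $\bar x_i\le x_i$ and $\bar x_{i+d}\ge(x_i+x_{i+2d})/2$. Hence
$$\bar x_i\le x_i\le2\bar x_{i+d}-\bar x_{i+2d}.$$
Since $2\phi_{i+d}-\phi_{i+2d}=\phi_i+O(d^2/n^2)$, (6) follows. $\square$

### A.3. Proof of Proposition 3

If $g$ is affine, then $|e(t)|\to\infty$ as $t\to\infty$. By (L3) and Fatou's lemma, this has probability zero. If $e$ is constant, then $-g''$ is Lebesgue measure and $h=0$. By (L2), $W'$ is then constant, which also has probability zero.

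Now let $(e_1,h_1)$ and $(e_2,h_2)$ be solutions with the same $W$. Put $f=e_1-e_2$ and $U=h_1-h_2-\mu f$. Then $U''=-f$ by (L2), and by (L1),
$$(U+\mu f)f''=-h_1g_2''-h_2g_1''\ge0.$$
Multiply by a smooth, compactly supported $\chi\ge0$ and integrate by parts. This yields
$$\int\chi\,(f^2+\mu f'^2)\le\int\chi''\big(Uf+U'^2+\tfrac\mu2f^2\big).$$
We have $|U'(t)|\le|U(t+1)-U(t)|+\int_t^{t+1}|f|$. By (L3), the expression in parentheses on the right therefore has uniformly bounded first absolute moment.

Take $\chi(t)=\chi_0(t/N)$, where $\chi_0=1$ near zero. The expectation of the right side is $O(1/N)$, so $f=0$ almost surely. Then $h_1-h_2$ is affine, and by (L3) it is constant. Both functions vanish on the nonempty support of $g_1''$, so they coincide.

Any two solutions can be coupled to be conditionally independent given $W$, as in the Yamada–Watanabe argument. They then coincide. Hence the law is unique, and the solution is a measurable function of $W$.

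The triple $(W(\cdot+s)-W(s),\,e(\cdot+s),\,h(\cdot+s))$ again satisfies (L1)–(L3), which gives stationarity. Finally, integrate (L2) against a test function with integral one and take expectations. The left side equals $\mu$ and the right side equals $-Ee(0)$. $\square$
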